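\documentclass[sigconf, nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newcommand{\myparagraph}[1]{\smallskip\noindent {\bf #1.}}
\newcommand{\ccobj}{\textsc{CC}}
\newcommand{\classP}{\ensuremath{\mathsf{P}}}
\newcommand{\classNC}{\ensuremath{\mathsf{NC}}}
\newcommand{\classPLS}{\ensuremath{\mathsf{PLS}}}

\begin{document}
\title{P-Completeness of the Louvain Method via Base-Four Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Louvain method is a standard heuristic for community detection. Shi,
Dhulipala, Eisenstat, {\L}\k{a}cki, and Mirrokni showed that reproducing its
output for the correlation clustering objective is \classP-complete.

We give a shorter proof. Our graph is a majority circuit plus one negative
edge, weighted so that the objective of a clustering, written in base four,
has one digit per gate. A single comparison of digits replaces the gadgets,
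invariant, and case analysis of the earlier proof. The argument holds for all
vertex orders, all tie-breaking rules, and every fixed rational resolution.
\end{abstract}

\maketitle

\section{Introduction}
Community detection on large graphs is commonly done by local search, and in
particular by the Louvain method~\cite{BGLL08}, which moves one vertex at a
time to its best cluster. Since each move depends on the earlier ones, it is
natural to ask whether a parallel algorithm can reach the same result in
polylogarithmic time. Shi \textit{et al.}~\cite[Appendix D]{SDELM21} gave a
negative answer, assuming $\classP \neq \classNC$. They showed that the problem
is \classP-complete for the \ccobj{} objective, a form of the \textsc{LambdaCC}
objective of Veldt \textit{et al.}~\cite{VGW18}.

Their reduction is from the monotone circuit value problem. It gives each gate
an auxiliary vertex, with which the gate waits until its inputs determine its
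value, and five edges, whose weights are perturbed so that the gate leaves at
the right moment. The analysis maintains a three-state invariant for every
gate, checks it against the possible states of the gate's inputs, and then
treats convergence and compression separately.

In this paper, we show that gates need not wait. We use the circuit itself as
the graph, and we allow gates to join wrong clusters along the way. The proof
rests on one observation: \emph{a clustering that places a longer prefix of the
gates correctly has a larger objective}. The method never lowers the objective,
so this prefix never shrinks, whichever vertex moves and at whichever level of
compression. Each pass over the vertices extends the prefix until it is the
whole circuit.

The earlier proof sets the resolution to $0$ and argues only hardness. Ours
applies to every fixed rational resolution. It also bounds the number of
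passes, which lets us state a decision problem and prove both hardness and
membership in \classP.

\myparagraph{Further related work}
We keep from Shi \textit{et al.}\ the source problem, the two mutually
repelling vertices for true and false, and the use of weights that decay along
a topological order. Simulating an acyclic circuit by a symmetric network is an
older idea; see, e.g., Gupta and Maass~\cite{GM90}. In the setting of hedonic
games, Gairing and Savani use two repelling
``supernodes''~\cite[Observation 1]{GS19}, and they use NOR gadgets with
geometrically decaying weights to make every stable outcome evaluate a
circuit~\cite[Lemma 1]{GS19}. Expressing $\wedge$ and $\vee$ as majorities is
folklore, and it underlies Moore's \classP-completeness proof for majority
dynamics~\cite{Moore97}. Our contribution is a gadget-free combination of these
ideas and its analysis through the digits of the objective.

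Sch\"affer and Yannakakis~\cite{SY91} proved that finding a locally maximum cut
is \classPLS-complete, and \classP-complete on unweighted graphs. Combining the
latter result with supernodes is another route to hardness, but it leaves the
whole circuit simulation to the cited theorem. The only outside result in our
proof is the hardness of monotone circuit value.

\section{Preliminaries}\label{sec:prelim}
Let $G=(V,E,w)$ be an undirected graph with edge weights of either sign, and put
$w_{uv}=0$ for non-edges. Given vertex weights $k_v\ge 0$ and a resolution
$\lambda$, the \emph{rescaled weight} of two distinct vertices is
$w'_{uv}=w_{uv}-\lambda k_uk_v$. The objective $\Phi(C)$ of a clustering $C$ is
the sum of $w'_{uv}$ over the unordered pairs that share a cluster. The
\ccobj{} objective of~\cite{SDELM21} counts ordered pairs, and so equals
$2\Phi$.

An instance of the \emph{monotone circuit value problem} is a list of gates
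$g_1,\dots,g_n$, with $n\ge1$. Each gate is the $\wedge$ or the $\vee$ of two
inputs, and each input is an earlier gate or one of the constants $t$ (true)
and $f$ (false). Deciding whether $g_n$ is true is \classP-complete under
logspace reductions~\cite{Gold77}.

\section{Sequential Louvain Method}\label{sec:louvain}
The method works in \emph{levels}, each of which starts from singleton
clusters. A \emph{pass} visits the vertices in some order, and puts each
visited vertex in a candidate cluster that maximizes the objective. The
candidates include the vertex's own cluster and those of its neighbors. Some
implementations also allow the remaining clusters or a new singleton; this will
not matter. A level ends after a pass that does not increase the objective. If
all clusters are then singletons, the method halts. Otherwise, it compresses
each cluster into a vertex, summing vertex weights and edge weights, and starts
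the next level. A \emph{run} is an execution with any choice of orders and any
resolution of ties.

At every level we identify the current clustering with the clustering it
induces on $V$, and the last of these is the output. The rescaled weight
between two compressed vertices is the sum of the rescaled weights between
their members, so a move changes the compressed objective and $\Phi$ by the
same amount. Since a vertex may always stay where it is,
\begin{equation}\label{eq:mono}
\text{in every run, $\Phi$ starts at $0$ and never decreases.}
\end{equation}

\myparagraph{The computational problem}
The vertex orders in~\cite{SDELM21} are random, so the output is determined
only once they are specified. We therefore fix any polynomial-time tie-breaking
rule, and define the decision problem \textsc{Louvain} as follows. The input is
a graph with rational weights written in binary, two vertices $u$ and $v$, and
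permutations $\sigma_1,\dots,\sigma_T$ of $V$. The $j$th pass follows
$\sigma_j$, where a compressed vertex takes the position of its first member.
The question is whether the run halts within $T$ passes with $u$ and $v$ in the
same cluster.

The list of orders is needed only for membership in \classP, and we explain in
the appendix why some such restriction is required there. As
in~\cite{SDELM21}, hardness holds even for an algorithm that is given just the
graph and may return the output of any run it likes.

\section{P-Completeness of Louvain}

\begin{theorem}\label{thm:main}
For every fixed rational $\lambda\in[0,1)$, \textsc{Louvain} is
\classP-complete under logspace reductions. Moreover, given a graph with unit
vertex weights, it is \classP-hard to obtain a clustering that is the output of
some run of the Louvain method for the \ccobj{} objective.
\end{theorem}

\begin{proof}
Membership follows by simulating the run. There are at most $T|V|$ visits, each
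visit compares at most $|V|+1$ values of $\Phi$, and each value is a sum of at
most $|V|^2$ rescaled weights.

For hardness, take a monotone circuit $g_1,\dots,g_n$. Add $f$ as a third input
to every $\wedge$ gate, and $t$ as a third input to every $\vee$ gate. The value
of each gate is then the majority of its three inputs, where inputs are always
counted with multiplicity. Let $V=\{t,f,g_1,\dots,g_n\}$, and define the
rescaled weights as follows.
\begin{itemize}
\item Each of the three wires into $g_i$ has weight $4^{n-i}$, and parallel
wires add.
\item The pair $\{t,f\}$ has weight $-4^n$.
\item All other pairs have weight $0$.
\end{itemize}
These are realized by the complete graph with $k_v=1$ and
$w_{uv}=w'_{uv}+\lambda$. Each rescaled weight is, up to sign, one base-four
digit followed by zeros, so the graph can be written in logarithmic space.

We claim that every run halts within $n+2$ passes and outputs two clusters, the
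true vertices and the false vertices.

The wires have total weight $3\sum_{i=1}^n 4^{n-i}=4^n-1$, so a clustering with
$t$ and $f$ together has $\Phi<0$. By~\eqref{eq:mono} no run reaches one, and
from now on we consider only clusterings that separate $t$ from $f$. For such a
clustering $C$,
\[
\Phi(C)=\sum_{i=1}^n a_i(C)\,4^{n-i},
\]
where $a_i(C)\in\{0,1,2,3\}$ is the number of inputs of $g_i$ that lie in the
cluster of $g_i$. Thus $a_1(C),\dots,a_n(C)$ are the base-four digits of
$\Phi(C)$.

The \emph{home} of a gate is the cluster of $t$ if the gate is true, and the
cluster of $f$ if it is false. Let $p(C)$ be the largest $p\in\{0,\dots,n\}$
such that $g_1,\dots,g_p$ are all at home. Then
\begin{equation}\label{eq:key}
p(C)<p(C') \quad\Longrightarrow\quad \Phi(C)<\Phi(C').
\end{equation}
To see this, let $i=p(C)+1$. Both clusterings split $t,f,g_1,\dots,g_{i-1}$ by
truth value. So their first $i-1$ digits agree, and in both of them the home of
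$g_i$ contains at least two of its three inputs. As $g_i$ is at home in $C'$
but not in $C$, we have $a_i(C)\le 1<2\le a_i(C')$, which
proves~\eqref{eq:key}.

By~\eqref{eq:mono} and~\eqref{eq:key}, $p$ never decreases during a run.
Consider a pass of the first level that starts with $p=i-1<n$. If $p$ is still
$i-1$ when $g_i$ is visited, then the home of $g_i$ is a candidate, since it
contains an input of $g_i$, and moving there would give $p\ge i$. The move
actually made has at least as large an objective, so by~\eqref{eq:key} it also
gives $p\ge i$. Hence the pass increases $p$. It therefore increases $\Phi$,
and the first level continues.

After at most $n$ passes, then, we have $p=n$. The only clustering with $p=n$
is the split by truth value, so the clustering never changes again. One more
pass ends the first level, and one pass on the two compressed vertices ends the
run. This proves the claim.

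In the output of every run, $g_n$ is thus clustered with $t$ if and only if
$g_n$ is true, which gives the second statement. For the first, take $u=g_n$,
$v=t$, and $n+2$ copies of the identity permutation.
\end{proof}

\myparagraph{Example}
Let $g_1=t\wedge f$, $g_2=g_1\vee t$, and $g_3=g_1\wedge g_2$. The wires into
these gates weigh $16$, $4$, and $1$ respectively, and $w'_{tf}=-64$. Every run
outputs $\{t,g_2\}$ and $\{f,g_1,g_3\}$, with $\Phi=(222)_4=42$.

\myparagraph{Variants}
The final clustering is reached in the first level, and by~\eqref{eq:key} it is
the unique maximizer of $\Phi$. Hardness therefore also holds for best moves
alone, without compression. It persists under any further steps that do not
lower the objective, such as sequential multi-level refinement.

\section{Conclusion}
We have proved that the Louvain method for the \ccobj{} objective is
\classP-complete by reading its progress off the digits of the objective. Like
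the reduction of Shi \textit{et al.}, ours uses a negative edge and weights of
exponential range. Neither reduction addresses the special case of modularity
on unweighted graphs.

\appendix
\section{Louvain Without a Bound on Passes}
Theorem~\ref{thm:main} does not depend on this appendix, whose purpose is to
justify the definition in Section~\ref{sec:louvain}. We show that if neither
the weights nor the number of passes is restricted, then the output of the
method cannot be found in polynomial time unless every problem in \classPLS{}
can be solved in polynomial time. The construction is that of Gairing and
Savani~\cite[Observation 1]{GS19}.

\begin{proposition}
Let $\lambda=0$, and suppose that vertices move only for a strict gain. Given a
graph with integer weights written in binary, it is \classPLS-hard to obtain
the output of some run.
\end{proposition}

\begin{proof}
Given a graph $H$ with non-negative integer edge weights $c$, it is
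\classPLS-complete to find a cut whose weight cannot be increased by moving one
vertex~\cite{SY91}. Let $H$ have $N\ge1$ vertices, and let $M=1+\sum_e c_e$.
Negate the weights of $H$, join two new vertices $t$ and $f$ to every vertex of
$H$ with weight $M$, and set $w_{tf}=-2NM-1$.

The positive weights sum to $2NM$, so by~\eqref{eq:mono}, $t$ and $f$ are never
together. When the first level ends, no vertex has an improving move. A vertex
clustered with neither $t$ nor $f$ would have weight at most $0$ to its own
cluster and at least $1$ to that of $t$. Hence there are exactly two clusters.
They cannot merge, so they form the output. Moving a vertex of $H$ from one to
the other changes $\Phi$ by exactly the change in the weight of the induced cut
of $H$, so this cut is locally maximum.
\end{proof}

\end{document}
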